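# Differentially Private Impedance Matrix Release for Meshed Grids: Near-Optimal Error for Small Protection Radii and Uniform R/X Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic voltage data carry information about the line admittances used to compute them. Existing differential privacy (DP) guarantees for simulation on the true grid weaken with the release horizon, and they compare only networks that share a voltage manifold. We instead release the bus impedance matrix once, after which any number of AC power flows can be solved at no further privacy cost. We ask how much more noise the whole matrix needs than its most sensitive entry.

The factor is $O(\log^{5/2}n\sqrt{\log(1/\delta)})$ for every $n$-bus network of resistive-inductive lines that is radial or has a uniform R/X ratio, however meshed. This accuracy requires admissible per-line protection radii. It suffices that each radius be an $\varepsilon/\mathrm{polylog}(n/\delta)$ fraction of its line's admittance. Privacy holds without these conditions. A lower bound around every admissible network shows that the mechanism is instance-optimal up to this factor. When line angles vary by $\pm\theta$ and admittance ratios are polynomially bounded, the additional factor is $n^{O(\theta^2)}$, and on some meshed networks a factor $n^{\Omega(\theta^2)}$ is unavoidable.

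## I. Introduction

Learned models of power systems need voltage data for many operating conditions. A utility can generate such data by simulation, but the simulation uses two confidential inputs: customer loads and line admittances. A DP load generator is fitted once and can then be sampled indefinitely. This paper seeks the corresponding object for the network: one private model that reproduces the voltages for all normal loadings, with nearly the least error that privacy allows.

### A. Private Loads and Private Networks

Campbell et al. [1], [2] pass DP synthetic loads through the true AC power flow and use their randomness to mask the admittance matrix. The resulting voltages are exact. However, the privacy bound grows at least linearly with the horizon $T$, and adjacent networks must have identical sets of reachable voltages. The output-noise baselines of [1] need noise proportional to $\sqrt T$. Two directions are left open there: a feasible private version of the network itself, and guarantees for other quantities computed from it.

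Network release has been studied by adding noise to parameters and then restoring feasibility or the cost of a chosen task [3], [4]. Independent errors accumulate, though. On a chain of $n$ lines they perturb the end-to-end impedance by about $\sqrt n$ times the effect of one line. For real weights, Liu, Upadhyay and Zou [5] release all effective resistances with error $\tilde O(d_{\max}/\lambda_2^2)$, where $d_{\max}$ is the maximum degree and $\lambda_2$ the spectral gap. See [6] for later work on private spectra. On a long feeder, $\lambda_2$ is of order $n^{-2}$.

The closest earlier result is due to Sealfon [7], who releases all distances in a weighted tree with polylogarithmic error. This essentially settles radial networks of known topology. For shortest paths the result fails on general graphs, where error $\tilde\Omega(n^{1/4})$ is necessary [8]. We show that for electrical impedances a polylogarithmic bound holds on every graph, under the conditions in Table I.

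**Table I.** Approaches to protecting the network. Here $\Delta$ is the sensitivity of one impedance entry. Privacy parameters are suppressed, and the adjacency notions differ.

| Approach | Meshed | Unlimited horizon | Error |
|---|---|---|---|
| Synthetic loads on the true grid [1], [2] | ✓ | ✗ | none, but privacy needs a common manifold |
| Noise on voltages [1] | ✓ | ✗ | grows as $\sqrt T$ |
| Independent noise on lines | ✓ | ✓ | $\Delta\sqrt n$ on a chain |
| Spectral release, real weights [5] | ✓ | ✓ | $\tilde O(d_{\max}/\lambda_2^2)$ |
| Tree distances [7] | ✗ | ✓ | $\Delta\,\mathrm{polylog}\,n$ |
| **This work** (admissible radii; uniform R/X or radial) | ✓ | ✓ | $\Delta\log^{5/2}n$ |

### B. From One Impedance to All Grid States

For linear queries, one shapes Gaussian noise by an ellipsoid that contains the effects of all possible changes [9], [10]. Two obstacles arise here. A small ellipsoid must exist on an arbitrary mesh. It must also be found privately, because it depends on the secret admittances.

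Kron reduction resolves the first. A change in one line produces a voltage pattern with only two sources. We show that reduction onto the endpoints of $t$ random lines reproduces such a pattern with mean squared relative error $O(1/t)$ when R/X is uniform. Random terminals of this kind appear in the vertex sparsifiers of [11].

Complex noise resolves the second. The patterns are holomorphic in the admittances, so circularly symmetric noise, suitably truncated, does not bias them. Their derivatives are combinations of the same patterns. Each noisy copy of the network therefore lets us halve the excess size of a valid ellipsoid. Iterated private preconditioning appears in [12], complex-valued debiasing in [13], and complex Gaussian noise in [14] for a different purpose.

### C. Contributions

- **Near-optimal release of the whole model.** Algorithm 1 is private for every resistive-inductive network. For admissible radii and uniform R/X or radial topology, its error is within a polylogarithmic factor of what a single entry requires (Theorems 1 and 2(a)).
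- **Unlimited voltage synthesis.** One release gives a voltage error bound for all injections satisfying a loading condition, with no dependence on the horizon (Corollary 1).
- **The cost of mixed conductors.** We bound the overhead for arbitrary R/X ratios and show that it can be polynomial for every mechanism (Proposition 2 and Theorem 2(b)).

## II. System Model

Consider a single-phase network with slack bus $0$ and buses $1,\dots,n$, where $n\ge2$. A public connected simple graph lists $m$ candidate lines. Line $e$ has a signed incidence vector $a_e\in\mathbb R^n$, with the slack coordinate deleted, and an admittance $y_e$ with $\operatorname{Re}y_e\ge0$ and $\operatorname{Im}y_e\le0$. The line is absent if $y_e=0$. Put

$$Y=\sum_e y_ea_ea_e^\top,\qquad L=\sum_e|y_e|a_ea_e^\top .$$

Since the admittances lie in one quadrant,

$$|w^*Yw|\ge w^*Lw/\sqrt2\qquad\text{for all }w\in\mathbb C^n. \tag{1}$$

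We call $y$ *connected* if its present lines connect all buses, and *radial* if they form a spanning tree. For connected $y$, (1) makes every principal submatrix of $Y$ invertible. The bus impedance matrix is $Z=Y^{-1}$, and $R_e=a_e^\top L^{-1}a_e$ is the effective resistance across $e$ for the weights $|y|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ the largest modulus of an entry.

### A. Kron Reduction

For a set $\mathcal R\subseteq\{1,\dots,n\}$ of retained buses with complement $\mathcal Z$, define the $n\times n$ matrix $\Phi_{\mathcal R}$ by

$$(\Phi_{\mathcal R}w)_{\mathcal R}=w_{\mathcal R},\qquad (\Phi_{\mathcal R}w)_{\mathcal Z}=-Y_{\mathcal Z\mathcal Z}^{-1}Y_{\mathcal Z\mathcal R}w_{\mathcal R}.$$

It has rank $|\mathcal R|$, and $\Phi_{\mathcal R}w=w$ exactly when $Yw$ vanishes outside $\mathcal R$.

**Definition 1 (Kron gain).** $\kappa=\max_{\mathcal R}\|\Phi_{\mathcal R}\|_{\infty\to\infty}\ge1$.

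If the present lines have a uniform R/X ratio, the maximum principle gives $\kappa=1$. The inverse of the Kron-reduced admittance matrix is $Z_{\mathcal R\mathcal R}$, so an entrywise guarantee for $Z$ covers every reduced model.

### B. AC Power Flow

Fix the slack voltage at $1$. Bus $k$ injects a current $\iota_k(v_k)=\overline{s_k(v_k)/v_k}$, which may include loads, generation with volt-var control, and public shunts. The AC power flow equations are

$$v=\mathbf 1+Z\,\iota(v). \tag{2}$$

We say that $\iota$ has *rating* $c\in\mathbb R_{\ge0}^n$ if each $\iota_k$ is bounded by $c_k$ and is $c_k$-Lipschitz on the disc $|v_k-1|\le1/4$. For constant power one can take $c_k=2|s_k|$.

## III. Privacy Preliminaries

### A. Threat Model

The adversary has unlimited computation and arbitrary side information. It knows the candidate lines and a protection radius $r_e>0$ for each. The vector $y$ is secret.

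### B. Differential Privacy and Adjacency

**Definition 2 (Line adjacency).** Networks $y,y'$ are adjacent if $\sum_e|y_e-y'_e|/r_e\le1$.

For a change in one line, this agrees with the Frobenius condition of [1] up to a factor of two. It is narrower for changes spread over many lines, and it has no manifold requirement. Remark 3 treats the full Frobenius ball.

**Definition 3 (Probabilistic DP [15]).** A mechanism is $(\varepsilon,\delta)$-PDP if, for all adjacent $y,y'$, the log-likelihood ratio $\Lambda$ of its output satisfies $\Pr_y(|\Lambda|>\varepsilon)\le\delta$.

Every function of such an output is $(\varepsilon,\delta)$-DP. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

Let $b_e=\sqrt{r_e}\,a_e$ and $g_e=Zb_e$, and let $G$ have columns $g_e$. Then $r_e\,\partial Z/\partial y_e=-g_eg_e^\top$. The *single-entry sensitivity* at $y$ is

$$\Delta=\max_{e,k,l}\ r_e\left|\frac{\partial Z_{kl}}{\partial y_e}\right|=\|G\|_{\max}^2 .$$

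**Definition 4 (Admissibility parameter).** Let $\eta$ be the least number with $\sum_eb_eb_e^\top\preceq\eta L$, and let $\ell=\max_er_eR_e$. Set $\alpha=\sqrt{\eta\ell}$, and set $\alpha=\infty$ if $y$ is disconnected.

We always have $\ell\le\alpha\le\eta$. If every candidate line is present, then $\eta\le\max_er_e/|y_e|$, whatever the size or conditioning of the network.

### C. The Mechanism

For Hermitian $\Gamma\succ0$, write $\|w\|_\Gamma^2=w^*\Gamma^{-1}w$. We say that $\Gamma$ *encloses* $G$ if $\|g_e\|_\Gamma\le1$ for all $e$, or equivalently if $g_eg_e^*\preceq\Gamma$ for all $e$. The factorization norm $\gamma_2$ is given by the semidefinite program

$$\gamma_2(G)^2=\min\{\max_k\Gamma_{kk}:\ g_eg_e^*\preceq\Gamma\text{ for all }e\}. \tag{3}$$

Every feasible $\Gamma$ is positive definite, because $G$ has rank $n$.

A *standard complex Gaussian* has independent $\mathcal N(0,1)$ real and imaginary parts. The parameters are

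$$\tau=\sqrt{2\ln(8/\delta)},\qquad \mu=\frac{\varepsilon}{4\tau},\qquad J=\lceil\log_2(8m)\rceil,$$

$$\sigma=\frac{\sqrt{J+1}}{\mu},\qquad p=\ln\frac{16mJ}{\delta},\qquad d_0=80\,\sigma\sqrt p .$$

**Algorithm 1: Impedance Matrix Release**

*Phase 1: Learn the noise shape.*

1. Draw $\tilde d=1/\alpha+\mathcal N(0,\sigma^2)$.
2. For $j=1,\dots,J$, draw a *pilot network* with admittances $y_e+r_e\sigma\zeta_{je}$, where the $\zeta_{je}$ are independent standard complex Gaussians.
3. From pilot $j$ alone, compute its matrix $G_j$ and a solution $\Gamma_j$ of (3) for $G_j$, optimal within a factor of two.
4. Set $P_1=4m\Gamma_1$ and $P_j=\tfrac12P_{j-1}+2\Gamma_j$ for $j\ge2$. Let $\Gamma=P_J$.

*Phase 2: Release.*

5. If $\tilde d<2d_0$ or $y$ is disconnected, output $\bot$.
6. Otherwise draw an $n\times n$ matrix $W$ of independent standard complex Gaussians, and form
$$\tilde Z=Z+\tfrac2\mu\,\Gamma^{1/2}W(\Gamma^{1/2})^\top .$$
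7. Output $\hat Z=(\tilde Z+\tilde Z^\top)/2$.

The pilots need not be physical. They are almost surely nonsingular, since $\det Y$ is a nonzero polynomial in $y$. The main computational cost is $O(\log n)$ semidefinite programs of polynomial size. Steps 1 and 5 follow propose-test-release [16].

## IV. Privacy and Accuracy Analysis

### A. Log-Likelihood-Ratio Decomposition

We analyze the whole transcript, which consists of $\tilde d$, the pilots, and $\tilde Z$ or $\bot$. Its log-likelihood ratio is

$$\Lambda=\Lambda_{\mathrm I}+\Lambda_{\mathrm{II}},$$

where Term I belongs to Phase 1 and Term II to Phase 2 given Phase 1. Term I is that of an ordinary Gaussian mechanism. Term II is small if the learned $\Gamma$ encloses the true $G$. The error is small if $\Gamma$ has a small diagonal.

### B. Term II: Learning the Ellipsoid

**Proposition 1.** *Suppose $\alpha\le1/d_0$. With probability at least $1-\delta/4$ over the pilots, $\Gamma$ encloses $G$, we have $\max_k\Gamma_{kk}\le23\,\gamma_2(G)^2$, and the impedance matrix $Z'$ of every adjacent network satisfies*

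$$\big\|\Gamma^{-1/2}(Z'-Z)(\Gamma^{-1/2})^\top\big\|_F\le2. \tag{4}$$

The proof is in Appendix B. Thus the privately learned ellipsoid is within a constant factor of the best one for the secret network.

### C. Bounding the Size of the Ellipsoid

**Proposition 2.** *Every connected network, with any radii, satisfies*

$$\gamma_2(G)^2\le32\,\chi\,(1+\ln n)^2\,\Delta \tag{5}$$

*with $\chi=\kappa^3$. One may also take:*

1. *$\chi=1$ if the R/X ratio is uniform;*
2. *$\chi=8$ if the network is radial;*
3. *$\chi=27\,C_L^{3\theta^2/2}$ if the angles of the present lines lie within $\theta\in(0,\pi/4]$ of a common value, where $C_L=\big(\sum_e|y_e|\big)\max_k[L^{-1}]_{kk}$.*

The proof is in Appendix C. The quantity $C_L$ is at most $mn$ times the ratio of the largest to the smallest nonzero $|y_e|$. The two propositions give the main result.

**Theorem 1.**

*(a) The transcript of Algorithm 1 is $(\varepsilon,\delta)$-PDP under line adjacency, on all networks of Section II.*

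*(b) Suppose the radii are admissible at $y$, meaning*

$$\alpha\le\frac1{3d_0},\qquad\text{where }\ \frac1{3d_0}=\Omega\!\left(\frac{\varepsilon}{\log^{3/2}(n/\delta)}\right). \tag{6}$$

*Then, with probability at least $1-\delta-1/n$, the algorithm outputs a matrix with*

$$\|\hat Z-Z\|_{\max}\le E:=C\,\chi\,(\ln n)^{5/2}\sqrt{\ln(1/\delta)}\ \frac{\Delta}{\varepsilon}, \tag{7}$$

*where $C$ is an absolute constant and $\chi$ is as in Proposition 2.*

The proof is in Appendix D. The mechanism is not given $\Delta$ or $\kappa$. With uniform R/X, the maximum principle gives $\Delta\le\max_er_eR_e^2$. The error is then governed by the effect of one line. Feeder depth, the number of loops and the spectral gap do not otherwise enter.

**Remark 1 (Line switching).** The presence of line $e$ is hidden when $r_e\ge|y_e|$. Condition (6) permits this for all lines at once if $\eta=O(1)$ and every $r_eR_e$ is at most a small constant times $\varepsilon^2/\log^3(n/\delta)$. This describes a highly redundant mesh. The condition does not permit hiding a line whose removal disconnects the network, because then $\ell\ge1$.

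## V. Evaluation of the Guarantee

The evaluation is analytical. The constants have not been optimized, and we report no experiments.

### A. Unlimited Voltage Synthesis

**Corollary 1.** *On the event (7), the following holds simultaneously for all injections whose rating satisfies*

$$\max_k\sum_l|Z_{kl}|c_l+E\|c\|_1\le\tfrac14 .$$

*Equation (2) has a unique solution $v$ with $\|v-\mathbf 1\|_\infty\le1/4$. The same equation with $\hat Z$ in place of $Z$ has a unique solution $\hat v$ in that set, and*

$$\|\hat v-v\|_\infty\le\tfrac43E\|c\|_1 .$$

The proof is in Appendix E. Feeding a DP load generator into $\hat Z$ therefore gives a corpus of any length. By post-processing, it keeps both the load guarantee and the network guarantee. The same privacy holds for any other study performed on $\hat Z$, such as a voltage-constrained dispatch or a hosting-capacity assessment.

**Remark 2 (A physical synthetic network).** Among connected resistive-inductive networks on the candidate lines, choose one whose impedance matrix is closest to $\hat Z$ in $\|\cdot\|_{\max}$, up to any tolerance. The true network is a competitor, so the error is at most $2E$ plus the tolerance. This restores feasibility at no privacy cost. The fit is nonconvex, and we do not claim that it can be computed efficiently.

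**Remark 3 (Frobenius adjacency).** The ball $\|Y-Y'\|_F\le r$, with no manifold condition, is an easier case in which one pilot suffices. Appendix G gives a private variant with error $O\big(r\max_k\|Z_{k\cdot}\|_2^2\,\tau\sqrt{\log n}/\varepsilon\big)$. This accuracy requires $r\|Z\|$ to be at most a small constant times $\varepsilon/(\tau(\sqrt n+\tau))$.

### B. Lower Bounds

An output $\bot$ counts as infinite error.

**Theorem 2.**

*(a) Let $\delta\le\varepsilon/20$, and let $y$ be any network with $\alpha\le\varepsilon/4$. There are a bus $k$ and a network $y'$, at most $1/\varepsilon$ adjacency steps from $y$ and with $\Delta(y')\le4\Delta(y)$, for which the following holds. Every $(\varepsilon,\delta)$-DP estimate of the single number $Z_{kk}$ has error at least $\Delta(y)/(6\varepsilon)$, with probability at least $1/5$, at $y$ or at $y'$.*

*(b) Fix $\theta\in(0,\pi/4]$. For infinitely many $n$ there are candidate lines, radii and a family of networks with $\alpha\le1/n$, $C_L\le n^{O(1)}$ and line angles within $\theta$ of a common value, for which the following holds. Every $(1,1/20)$-DP estimate of $Z$ has maximum error at least $n^{\theta^2/30}\Delta$, with probability at least $1/10$, on some member of the family.*

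The proof is in Appendix F. For uniform R/X or radial networks, part (a) shows that (7) is instance-optimal up to its logarithmic factors, in the local minimax sense of [17]. Part (b) shows that the exponent in Proposition 2(3) has the right order in $\theta$. Both bounds also apply to voltage prediction, since a constant current at one bus reveals a column of $Z$.

Some logarithmic overhead is needed even on a chain. Take $r_e=1$ and $y_e=Q+x_e$, with $Q$ large and $x\in\{0,1\}^n$. Then $\Delta\le Q^{-2}$ and

$$Z_{kk}=\frac kQ-\frac{x_1+\dots+x_k}{Q(Q+1)}.$$

For fixed $\varepsilon<1$ and sufficiently small fixed $\delta$, private prefix sums have worst-case expected maximum error $\Omega(\log^{3/2}n)$ [18, Thm. 1]. The expected error on this family is therefore $\Omega(\Delta\log^{3/2}n)$.

## VI. Conclusion

For admissible radii, a network with uniform R/X ratio can be published as a complete power flow model with only polylogarithmically more noise than its most sensitive impedance requires. This holds on every topology, and the model can be reused without limit. Mixed R/X ratios on a mesh can force a polynomial overhead.

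Two questions remain open. We do not know whether comparable accuracy is possible without (6), which would be needed to cover the switching of heavily used lines. There is also a gap between the logarithmic exponents $3/2$ and $5/2$.

## Appendix

### A. Supporting Lemmas

Fix a connected $y$. For $h\in\mathbb C^m$, let $Y(h)$, $Z(h)$ and $g_e(h)$ correspond to the admittances $y_e+r_eh_e$, and put $K_{ef}(h)=b_e^\top Z(h)b_f$. We omit the argument when $h=0$. Let $u_e=L^{-1/2}b_e$, so that $\|\sum_eu_eu_e^\top\|=\eta$ and $\|u_e\|_2^2\le\ell$.

**Lemma 1.**

*(i) Whenever $Y(h)$ is invertible,*

$$Z(h)-Z=-\sum_eh_e\,g_e(h)g_e^\top,\qquad g_f(h)-g_f=-\sum_eh_eK_{ef}\,g_e(h), \tag{8}$$

*and $\partial g_f(h)/\partial h_e=-K_{ef}(h)g_e(h)$.*

*(ii) If $\|\sum_eh_eu_eu_e^\top\|\le1/5$, then $Y(h)$ is invertible and $\sum_e|K_{ef}(h)|^2\le4\alpha^2$ for every $f$.*

*(iii) The quantity $1/\alpha$ differs by at most $1$ between any two adjacent networks, connected or not.*

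*Proof.* (i) Use $Z(h)-Z=-Z(h)(Y(h)-Y)Z$ and multiply by $b_f$. The same identity based at $h$ gives the derivative.

(ii) By (1), the least singular value of $L^{-1/2}Y(h)L^{-1/2}$ is at least $1/\sqrt2-1/5>1/2$. Thus $A=L^{1/2}Z(h)L^{1/2}$ has norm at most $2$. Since $K_{ef}(h)=u_e^\top Au_f$, the sum is at most $\eta\|Au_f\|_2^2\le4\eta\ell$.

(iii) An adjacent network has $\|h\|_1\le1$, so $L'\succeq L-\sum_e|h_e|b_eb_e^\top\succeq(1-\ell)L$. If $\alpha<1$, this gives $\alpha'\le\alpha/(1-\alpha)$, that is, $1/\alpha'\ge1/\alpha-1$. The last inequality is trivial if $\alpha\ge1$, including $\alpha=\infty$. Now exchange the two networks. ∎

The next lemma says that a pilot is accurate in any ellipsoidal norm fixed before it is drawn.

**Lemma 2.** *Suppose $\alpha\le1/d_0$. Fix $P\succ0$ and let $M=\max_e\|g_e\|_P$. Let $\xi$ be $\sigma$ times a vector of $m$ independent standard complex Gaussians. With probability at least $1-2\exp(-p)$,*

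$$\|\xi\|_\infty\le\frac1{2\alpha}\qquad\text{and}\qquad\max_e\|g_e(\xi)-g_e\|_P\le\frac M2 .$$

*Proof.* The hypothesis reads $\sigma\alpha\sqrt p\le1/80$.

*Step 1: Truncation.* Let

$$\mathcal C=\Big\{h:\ \Big\|\sum_eh_eu_eu_e^\top\Big\|\le\tfrac15,\ \ \|h\|_\infty\le\tfrac1{2\alpha}\Big\}.$$

This set is compact, convex and invariant under multiplication by unit complex scalars. For real symmetric $n\times n$ matrices $A_e$ and independent real standard Gaussians $\zeta_e$, the matrix Gaussian series bound [19] states that

$$\Pr\Big(\Big\|\sum_e\zeta_eA_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_eA_e^2\|}\Big).$$

For $A_e=u_eu_e^\top$ we have $\|\sum_eA_e^2\|\le\ell\eta=\alpha^2$. Apply the bound to the real and imaginary parts of $\xi/\sigma$ with $t=1/(10\sigma)$. A standard complex Gaussian exceeds $t$ in modulus with probability $\exp(-t^2/2)$. Hence

$$\Pr(\xi\notin\mathcal C)\le4n\exp(-32p)+m\exp(-800p)\le\exp(-p).$$

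Let $\Pi$ be the Euclidean projection onto $\mathcal C$. Define $\Psi_f(\xi)=g_f(\Pi\xi)-g_f$ and $X=\max_f\|\Psi_f(\xi)\|_P$. By Lemma 1(ii), each $\Psi_f$ is bounded and Lipschitz.

*Step 2: Zero bias.* The projection commutes with multiplication by unit scalars, so the law of $\Pi\xi$ is invariant under that operation. For $h\in\mathcal C$, the map $z\mapsto g_f(zh)$ is holomorphic near the closed unit disc. Its average over the unit circle is therefore $g_f$. It follows that $\mathbb E\Psi_f=0$.

*Step 3: A self-bounding inequality.* The map $\Pi$ is $1$-Lipschitz. By Lemma 1, the real derivative of $\Psi_f$, as a map into $(\mathbb C^n,\|\cdot\|_P)$, almost everywhere has Hilbert–Schmidt norm satisfying

$$\|D\Psi_f\|_{\mathrm{HS}}^2\le2\sum_e|K_{ef}(\Pi\xi)|^2\|g_e(\Pi\xi)\|_P^2\le8\alpha^2(M+X)^2 .$$

For a Lipschitz map and an independent copy $\xi'$ of $\xi$, the Maurey–Pisier inequality [20, Thm. 2.2] gives

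$$\mathbb E\|\Psi_f-\mathbb E\Psi_f\|_P^p\le(\pi/2)^p\,\mathbb E\|D\Psi_f(\xi)\xi'\|_P^p .$$

A centered Gaussian vector $V$ in a Hilbert space satisfies $(\mathbb E\|V\|^p)^{1/p}\le\sqrt p\,(\mathbb E\|V\|^2)^{1/2}$ for $p\ge2$. This follows by diagonalizing its covariance and applying Minkowski's inequality. Using it conditionally on $\xi$ yields

$$(\mathbb E\|\Psi_f\|_P^p)^{1/p}\le\sqrt2\,\pi\,\sigma\alpha\sqrt p\,\big(M+\|X\|_{L^p}\big).$$

Taking the maximum over $f$ costs a factor $m^{1/p}\le\mathrm e$. Thus $\|X\|_{L^p}\le0.152\,(M+\|X\|_{L^p})$, and so $\|X\|_{L^p}\le M/(2\mathrm e)$. Markov's inequality gives $\Pr(X>M/2)\le\exp(-p)$. Finally, $\Pi\xi=\xi$ when $\xi\in\mathcal C$. ∎

### B. Proof of Proposition 1

Let $\xi^{(j)}=\sigma(\zeta_{je})_e$, and let $\Gamma_\star$ be optimal in (3) for $G$. Apply Lemma 2 to every pilot with $P=\Gamma_\star$. For $j\ge2$, apply it also with $P=P_{j-1}$, conditionally on the earlier pilots. All these conclusions hold except with probability $4J\exp(-p)\le\delta/4$. Assume that they hold.

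*Step 1: The first ellipsoid.* By (8), Cauchy–Schwarz and Lemma 1(ii),

$$\|g_f\|_{\Gamma_1}\le1+2\alpha\|\xi^{(1)}\|_2\le1+\sqrt m\le2\sqrt m .$$

So $P_1=4m\Gamma_1$ encloses $G$.

*Step 2: Halving.* Suppose $P_{j-1}$ encloses $G$. Write $g_e=g_e(\xi^{(j)})+w_e$. Lemma 2 gives $\|w_e\|_{P_{j-1}}\le1/2$, and therefore

$$g_eg_e^*\preceq2g_e(\xi^{(j)})g_e(\xi^{(j)})^*+2w_ew_e^*\preceq2\Gamma_j+\tfrac12P_{j-1}=P_j .$$

By induction, $\Gamma$ encloses $G$.

*Step 3: Size.* The matrix $\frac94\Gamma_\star$ encloses every $G_j$, so $\max_k[\Gamma_j]_{kk}\le\frac92\gamma_2(G)^2$. In $\Gamma$, the coefficient of $\Gamma_1$ is $4m\,2^{1-J}\le1$, and the other coefficients sum to at most $4$. This gives the diagonal bound.

*Step 4: Adjacent networks.* An adjacent network is connected by Lemma 1(iii) and corresponds to some $h$ with $\|h\|_1\le1$. Put $M'=\max_e\|g_e(h)\|_\Gamma$. Since $|K_{ef}|\le2\alpha\le1/2$, the second identity in (8) gives $M'\le1+M'/2$. Hence $M'\le2$. By the first identity, the left side of (4) is at most $\sum_e|h_e|\,\|g_e(h)\|_\Gamma\|g_e\|_\Gamma\le2$. ∎

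### C. Proof of Proposition 2

We use the dual formula [21], [22]

$$\gamma_2(G)=\max_{\rho,\nu}\big\|\operatorname{diag}(\rho)^{1/2}\,G\,\operatorname{diag}(\nu)^{1/2}\big\|_{\mathrm{tr}},$$

where $\rho$ and $\nu$ range over probability vectors on buses and lines. Fix $\rho,\nu$, and let $s_1\ge\dots\ge s_n$ be the singular values of this weighted matrix.

*Step 1: Random Kron reduction.* For $t\ge0$, draw lines $e_0,\dots,e_t$ independently from $\nu$. Let $\mathcal R$ be the set of their non-slack endpoints. Let $\mathcal R_i$ be the corresponding set when the $i$th draw is omitted. Define

$$w_i=g_{e_i}-\Phi_{\mathcal R_i}g_{e_i}.$$

Then $\|w_i\|_\infty\le2\kappa\sqrt\Delta$, and $w_i$ vanishes on $\mathcal R_i$. Both $Yg_{e_i}=b_{e_i}$ and $Y\Phi_{\mathcal R_i}g_{e_i}$ are supported in $\mathcal R$. Hence $w_i=\Phi_{\mathcal R}w_i$, that is,

$$w_i(k)=\sum_{l\in\mathcal R\setminus\mathcal R_i}[\Phi_{\mathcal R}]_{kl}\,w_i(l).$$

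A bus in $\mathcal R\setminus\mathcal R_i$ is an endpoint of the $i$th draw only, so these sets are pairwise disjoint. For every bus $k$ it follows that

$$\sum_i|w_i(k)|\le2\kappa^2\sqrt\Delta,\qquad\text{and hence}\qquad\sum_i|w_i(k)|^2\le4\kappa^3\Delta .$$

*Step 2: Singular values.* By exchangeability,

$$\mathbb E\sum_k\rho_k|w_0(k)|^2\le\frac{4\kappa^3\Delta}{t+1}.$$

Given $e_1,\dots,e_t$, the expectation over $e_0$ is the squared Frobenius norm of $\operatorname{diag}(\rho)^{1/2}(G-\Phi_{\mathcal R_0}G)\operatorname{diag}(\nu)^{1/2}$. The matrix $\Phi_{\mathcal R_0}G$ has rank at most $2t$. The Eckart–Young theorem therefore gives

$$\sum_{i>2t}s_i^2\le\frac{4\kappa^3\Delta}{t+1}.$$

For a given $i$, take $t=\lfloor i/4\rfloor$. The left side is at least $(i/2)s_i^2$, and $t+1\ge i/4$. So $s_i\le\sqrt{32\kappa^3\Delta}/i$. Summing over $i\le n$ proves (5) with $\chi=\kappa^3$, and hence case 1.

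*Step 3: Radial networks.* For a tree line $f$, let $\mathbf 1_f$ indicate the buses downstream of $f$. Apply case 1 to the tree with unit admittances and radii. It shows that the matrix with columns $\mathbf 1_f$ has $\gamma_2^2\le32(1+\ln n)^2$.

In the actual network, $g_e=\sqrt{r_e}\sum_f\pm y_f^{-1}\mathbf 1_f$, where $f$ runs over the tree path between the endpoints of $e$. The moduli of these coefficients sum to $\sqrt{r_e}R_e$. Thus $\gamma_2(G)^2\le32(1+\ln n)^2\max_er_eR_e^2$. Case 2 follows from

$$2\sqrt\Delta\ge|a_e^\top g_e|=\sqrt{r_e}\,\Big|\sum_fy_f^{-1}\Big|\ge\sqrt{r_e}R_e/\sqrt2 .$$

*Step 4: Angle spread.* We use the classical $L^q$ test function for sectorial forms [23]. A common rotation of the admittances leaves $\kappa$ and (1) unchanged, so assume $|\arg y_e|\le\theta$. Put $q=2/\theta^2>3$ and $\psi(z)=z|z|^{q-2}$. For a direction $d\in\mathbb C$,

$$d\,\overline{D\psi(z)[d]}=|z|^{q-2}|d|^2\Big(\frac q2+\Big(\frac q2-1\Big)\omega\Big)\quad\text{for some }|\omega|=1 .$$

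After multiplication by $y_e$, the real part is at least $\frac12|y_e||z|^{q-2}|d|^2$, because $1-\frac q2(1-\cos\theta)\ge\frac12$.

Let $w=\Phi_{\mathcal R}w$ with $|w|\le1$ on $\mathcal R$, and put $\varphi=|w|^{q/2}$ entrywise. Integrate the last bound along the segment between the endpoint values of each line, with value $0$ at the slack. Cauchy–Schwarz and summation over lines give

$$\frac2{q^2}\varphi^\top L\varphi\le\operatorname{Re}\big(\psi(w)^*Yw\big)\le\|Yw\|_1 .$$

The second inequality holds because $Yw$ is supported in $\mathcal R$. For the same reason, (1) gives $w^*Lw\le\sqrt2\|Yw\|_1$. With $S=\sum_e|y_e|$, Cauchy–Schwarz gives $\|Yw\|_1\le2\sqrt{S\,w^*Lw}$. Together these imply $\|Yw\|_1\le6S$. Consequently

$$|w_k|^q=\varphi_k^2\le[L^{-1}]_{kk}\,\varphi^\top L\varphi\le3q^2C_L .$$

Since $(3q^2)^{1/q}\le3$ for $q\ge3$, we obtain $\kappa\le3C_L^{\theta^2/2}$, which is case 3. ∎

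### D. Proof of Theorem 1

Consider two Gaussians with identity covariance whose means are at distance $s\le\mu$. Their log-likelihood ratio has law $\mathcal N(s^2/2,s^2)$. Its modulus exceeds $\mu^2/2+\mu\tau\le\varepsilon/2$ with probability at most $\exp(-\tau^2/2)=\delta/8$.

*(a)* Phase 1 adds noise of scale $\sigma$ to $1/\alpha$ and to $J$ copies of $(y_e/r_e)_e$. By Lemma 1(iii), this vector has Euclidean sensitivity at most $\sqrt{J+1}=\sigma\mu$. So $\Pr(|\Lambda_{\mathrm I}|>\varepsilon/2)\le\delta/8$.

If $\tilde d<2d_0$, both networks produce $\bot$, and $\Lambda_{\mathrm{II}}=0$. When $1/\alpha<d_0$, this happens except with probability $\delta/8$, because $d_0\ge\sigma\tau$.

When $1/\alpha\ge d_0$, both networks are connected, and (4) holds except with probability $\delta/4$. Condition on a Phase 1 outcome for which (4) holds and the test passes. The matrix $\Gamma$ is a function of that outcome, so it is the same under both networks. After whitening, the two laws of $\tilde Z$ have means at distance at most $\mu$. Thus $|\Lambda_{\mathrm{II}}|>\varepsilon/2$ with conditional probability at most $\delta/8$. In either case the total failure probability is below $\delta$.

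*(b)* Under (6), the test passes except with probability $\delta/8$. Given the pilots, $\tilde Z_{kl}-Z_{kl}$ is a standard complex Gaussian multiplied by $(2/\mu)\sqrt{\Gamma_{kk}\Gamma_{ll}}$. Proposition 1 and a union bound over the $n^2$ entries give, with probability at least $1-\delta-1/n$,

$$\|\tilde Z-Z\|_{\max}\le\frac{46}\mu\,\gamma_2(G)^2\sqrt{6\ln n}.$$

Symmetrization does not increase the error, since $Z=Z^\top$. Proposition 2 now gives (7). ∎

### E. Proof of Corollary 1

We use the usual fixed-point argument for power flow [24]. By the loading condition, both $v\mapsto\mathbf 1+Z\iota(v)$ and $v\mapsto\mathbf 1+\hat Z\iota(v)$ map the set $\|v-\mathbf 1\|_\infty\le1/4$ into itself, with Lipschitz constant at most $1/4$. Each has a unique fixed point there. From

$$\hat v-v=(\hat Z-Z)\iota(\hat v)+Z\big(\iota(\hat v)-\iota(v)\big)$$

we get $\|\hat v-v\|_\infty\le E\|c\|_1+\frac14\|\hat v-v\|_\infty$. ∎

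### F. Proof of Theorem 2

*(a)* Choose $e,k$ with $|g_e(k)|^2=\Delta$. Let $t=\lfloor1/\varepsilon\rfloor$, and obtain $y'$ by adding $t\omega r_e$ to $y_e$. Here $\omega$ is any unit number in the allowed quadrant, so a uniform R/X ratio can be preserved. Since $t|K_{ef}|\le2t\alpha\le1/2$ for all $f$, (8) gives $\Delta(y')\le4\Delta$ and

$$|Z'_{kk}-Z_{kk}|=\frac{t\Delta}{|1+t\omega K_{ee}|}\ge\frac{\Delta}{3\varepsilon}.$$

Group privacy gives $\Pr_y(A)\le\mathrm e\Pr_{y'}(A)+\mathrm e\delta/\varepsilon$ for every event $A$. Let $A$ be the event that the estimate is at distance less than $\Delta/(6\varepsilon)$ from $Z_{kk}$. If the claim failed at both networks, we would have $4/5<\mathrm e/5+\mathrm e/20$, which is false.

*(b)* We build networks with angles in $[-\theta,\theta]$. Multiplying all admittances by $\exp(-\mathrm i\pi/4)$ then places them in the allowed quadrant.

*Step 1: An amplifying tree.* Take a complete binary tree of depth $D$. Give left lines impedance $\exp(\mathrm i\theta)$ and right lines impedance $\exp(-\mathrm i\theta)$, and ground each leaf through impedance $1$. Because

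$$\frac1{1+\exp(\mathrm i\theta)}+\frac1{1+\exp(-\mathrm i\theta)}=1,$$

every subtree has input impedance $1$. A current entering a subtree splits in these two fractions, each of modulus $\frac12\sec(\theta/2)$. A unit current at the root thus produces leaf currents whose moduli sum to $s=\sec^D(\theta/2)$. Splitting by the signs of the real or imaginary parts, we find a set $\mathcal A$ of leaves whose total current has modulus at least $s/4$.

Now inject a unit current at any node $k$, and let $w$ be the resulting voltages. For this grounded tree $[L^{-1}]_{kk}\le1$, so (1) gives $|w_k|^2\le w^*Lw\le\sqrt2|w_k|$. Hence $|w_k|$ and the moduli of all line currents are at most $\sqrt2$. The leaves are partitioned among the subtree of $k$ and at most $D$ subtrees hanging from the path between $k$ and the root. The moduli of the leaf currents therefore sum to at most $\sqrt2(D+1)s$.

*Step 2: The network.* Let $N$ be the largest power of two not exceeding $s$. Let $H$ be an $N\times N$ Hadamard matrix whose first row is all ones, and put $B=(H+\mathbf 1\mathbf 1^\top)/2$.

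Take $N$ hubs and $N$ copies of the tree, with roots $k_1,\dots,k_N$. Replace the grounding of each leaf as follows. A leaf of tree $i$ is joined to hub $j$ with admittance $1/N$ if the leaf lies in $\mathcal A$ and $B_{ij}=1$. Whatever remains of its unit admittance goes to the slack. Hub $j$ is joined to the slack with admittance $Q+x_j$, where $x\in\{0,1\}^N$. These hub lines have radius $1$, and all other lines have radius $Q^{-3}$.

Let $\mathcal T$ and $\mathcal H$ be the sets of tree buses and hubs, and put $F=-Y_{\mathcal T\mathcal T}^{-1}Y_{\mathcal T\mathcal H}$. By symmetry of $Y$, the entry $F_{kj}$ is the current into hub $j$ for a unit injection at $k$ when all hubs are grounded. Step 1 gives

$$F_{k_ij}=\beta B_{ij}\ \text{ with }|\beta|\ge\tfrac14,\qquad\|F\|_{\max}\le3(D+1).$$

Block inversion gives

$$Z_{\mathcal H\mathcal H}=(QI+\operatorname{diag}x+S_0)^{-1},\qquad Z_{\mathcal T\mathcal H}=FZ_{\mathcal H\mathcal H},\qquad Z_{\mathcal T\mathcal T}=Y_{\mathcal T\mathcal T}^{-1}+FZ_{\mathcal H\mathcal H}F^\top,$$

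where $S_0$ is independent of $Q$ and $x$ and has entries polynomial in $n$. Take $Q$ to be a sufficiently large fixed power of $n$, and expand the inverse. As $D\to\infty$, uniformly in $x$,

$$Z_{k_1k_i}(x)-Z_{k_1k_i}(0)=-Q^{-2}\big(\beta^2(Bx)_i+o(1)\big),\qquad\Delta=O(D^2Q^{-2}). \tag{9}$$

Also $\alpha\le1/Q\le1/n$ and $C_L\le n^{O(1)}$.

*Step 3: Reconstruction.* We use the Hadamard attack [25]. An estimate of $Bx$ with maximum error $\sqrt N/20$ gives $Hx$ with maximum error $3\sqrt N/20$. It therefore gives $x$ with Euclidean error at most $3\sqrt N/20$, and rounding leaves at most $0.09N$ wrong bits.

If this succeeded with probability at least $9/10$ for every $x$, the expected fraction of wrong bits would be at most $0.19$. For uniform $x$, however, $(1,1/20)$-DP forces each bit to be wrong with probability at least $0.95/(1+\mathrm e)>1/4$.

By (9), the error in $Z$ is thus $\Omega(\sqrt N/D^2)\Delta$ with probability at least $1/10$, for some $x$. Finally, $N\ge\frac12\exp(D\theta^2/8)$ and $n=N2^{D+1}\le2^{2D+1}$. The error therefore exceeds $n^{\theta^2/30}\Delta$ for large $D$. ∎

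### G. The Frobenius Variant

In Algorithm 1, replace $1/\alpha$ by $\sigma_{\min}(Y)/r$, which has sensitivity at most $1$. Take $J=1$ and the single pilot $\tilde Y=Y+r\sigma W'$, where $W'$ has independent standard complex Gaussian entries. Set

$$d_0=4\sigma(2\sqrt n+\tau),\qquad\Gamma=3r\,\tilde Y^{-1}(\tilde Y^{-1})^* .$$

A real standard Gaussian $n\times n$ matrix has norm at most $2\sqrt n+\tau$, except with probability $\delta/8$. If $\sigma_{\min}(Y)/r\ge d_0$, it follows that $\|(\tilde Y-Y)Z\|\le1/2$ with probability at least $1-\delta/4$.

On that event, $\|\tilde YZ\|\le3/2$, and $\|\tilde YZ'\|\le3$ whenever $\|Y'-Y\|_F\le r$. Hence

$$\|\tilde Y(Z'-Z)\tilde Y^\top\|_F=\|\tilde YZ'(Y'-Y)(\tilde YZ)^\top\|_F\le9r/2,$$

which implies (4). Moreover, $\tilde Y^{-1}=Z(I+(\tilde Y-Y)Z)^{-1}$ gives $\Gamma_{kk}\le12r\|Z_{k\cdot}\|_2^2$. These two bounds replace Proposition 1 in Appendix D, and Remark 3 follows. ∎
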